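# A short proof of the truncation error bound for inexact subspace iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matrix with an orthonormal eigenbasis, Dektor, DelMastro, Ye, Van Beeumen and Yang gave a bound on the truncation error under which one inexact subspace iteration reduces the largest principal angle to the dominant eigenspace. We prove their theorem, with the same hypotheses and constant, by applying the triangle and Cauchy–Schwarz inequalities to one vector at a time. No tangent matrices or singular value perturbation theorems are needed. The proof also avoids a step of the original argument that is invalid for blocks of two or more vectors. In addition, it shows that the condition number in the bound can be removed, and an example shows that the resulting tolerance cannot be increased in general.

## 1. Introduction

Consider the problem of approximating the $m$ dominant eigenpairs

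$$A\psi_j=\lambda_j\psi_j,\qquad j=1,\dots,m,$$

of a matrix $A\in\mathbb C^{N\times N}$ that has an orthonormal eigenbasis. When $N$ is too large to store full vectors, subspace iteration can be run in a compressed format such as the tensor train. Every step then commits a truncation error, and one needs to know how large this error may be. The main theorem of Dektor, DelMastro, Ye, Van Beeumen and Yang [4, Theorem 4.4] gives an explicit tolerance below which the step still reduces the largest principal angle to the dominant eigenspace.

Perturbed subspace iteration has been analyzed by Saad [7] for evolving matrices and by Horning and Nakatsukasa [6] for rounding errors. The closest earlier argument is the analysis of the noisy power method by Hardt and Price [5, Lemma 2.3], which was developed further in [1, 2]. Hardt and Price express the tangent of the angle as a maximum over vectors and bound the two components of the error separately. Their lemma assumes a real symmetric matrix and an orthonormal basis, and its hypotheses lose a factor of four at small angles, so it does not contain the theorem of [4]. The proof in [4], the only one we know, follows a different route. It bounds the norm of a perturbed tangent matrix from above and that of the unperturbed one from below, using singular value inequalities for sums, products and inverses.

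We replace these matrix estimates by one inequality for vectors. The vector-by-vector reduction is the one used in [5]. The quantity we estimate is the distance to a line in the planar picture that [4, Section 4.1] draws for power iteration. Showing that a cone is mapped into its interior is also a standard device in hyperbolic dynamics; see, e.g., [3]. Our contribution is to observe that the planar estimate works unchanged for every block size, and that the hypothesis of [4] implies the condition it requires. The two components of the error are combined before any operator norm is taken, so no constant is lost.

Section 2 fixes notation. Section 3 contains the proof, which consists of Lemma 3.1 and the few lines following Theorem 3.2, and then records a stronger form of the result. Section 4 gives two examples, one on sharpness and one on the original argument. Numbered references to [4] are to the version whose Section 4 is titled "Upper bounds on truncation error".

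## 2. Inexact subspace iteration

### 2.1. Eigenvector coordinates

As in [4], let $\psi_1,\dots,\psi_N$ be an orthonormal eigenbasis of $A$ with $|\lambda_1|\ge\dots\ge|\lambda_N|$. Fix $1\le m<N$ and set

$$\Psi_{\le m}=[\psi_1,\dots,\psi_m],\qquad \Psi_{>m}=[\psi_{m+1},\dots,\psi_N],\qquad \alpha=|\lambda_m|,\qquad\beta=|\lambda_{m+1}|.$$

For a vector or matrix $z$ with $N$ rows, write $z_\le=\Psi_{\le m}^*z$ and $z_>=\Psi_{>m}^*z$, where $*$ is the conjugate transpose. Norms are Euclidean for vectors and spectral for matrices. Since $A$ is diagonal in these coordinates, every vector $w$ satisfies

$$\|(Aw)_\le\|\ge\alpha\|w_\le\|,\qquad \|(Aw)_>\|\le\beta\|w_>\|. \tag{2.1}$$

### 2.2. Angles

The angle $\measuredangle z\in[0,\pi/2]$ between a vector $z\ne0$ and the dominant eigenspace $\mathcal R(\Psi_{\le m})$ is defined by $\|z_\le\|=\|z\|\cos\measuredangle z$ and $\|z_>\|=\|z\|\sin\measuredangle z$. Thus, for any $\theta$,

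$$\sin\theta\,\|z_\le\|-\cos\theta\,\|z_>\|=\|z\|\sin(\theta-\measuredangle z). \tag{2.2}$$

If $V\in\mathbb C^{N\times m}$ has rank $m$, the largest principal angle between $\mathcal R(V)$ and $\mathcal R(\Psi_{\le m})$ is

$$\Theta(V)=\max_{\|x\|=1}\measuredangle(Vx).$$

It depends only on $\mathcal R(V)$. When $V_\le$ is invertible, the substitution $y=V_\le x$ gives $\tan\Theta(V)=\|V_>V_\le^{-1}\|$, which is the formula used in [4].

### 2.3. One iteration

One inexact iteration replaces the basis $V$ by

$$V'=AW+E,\qquad W=V\Phi. \tag{2.3}$$

In [4], $\Phi\in\mathbb C^{m\times m}$ holds the Rayleigh–Ritz coefficients and $E\in\mathbb C^{N\times m}$ collects all truncation errors. Here both matrices are arbitrary, and tensor structure plays no role. A polynomial filter $p$ is covered by replacing $A$ with $p(A)$ and ordering the eigenvalues by $|p(\lambda_j)|$.

## 3. Upper bounds on truncation error

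### 3.1. Power iteration on a single vector

We begin with one inexact multiplication by $A$, keeping the dimension $m$ of the target eigenspace arbitrary.

**Lemma 3.1.** *Let $w\ne0$ and $\measuredangle w\le\theta\le\pi/2$. If $\|e\|<(\alpha-\beta)\sin\theta\,\|w_\le\|$, then $z=Aw+e$ is nonzero and $\measuredangle z<\theta$.*

*Proof.* Put $s=\sin\theta$ and $c=\cos\theta$. By (2.2) we have $c\|w_>\|\le s\|w_\le\|$, and the Cauchy–Schwarz inequality gives $s\|e_\le\|+c\|e_>\|\le\|e\|$. Hence, by the triangle inequality and (2.1),

$$
\begin{aligned}
s\|z_\le\|-c\|z_>\|&\ge \alpha s\|w_\le\|-\beta c\|w_>\|-\big(s\|e_\le\|+c\|e_>\|\big)\\
&\ge(\alpha-\beta)s\|w_\le\|-\|e\|>0.
\end{aligned} \tag{3.1}
$$

So $z\neq0$, and (2.2) gives $\measuredangle z<\theta$. $\square$

For $m=1$, $\|w\|=1$ and $\theta=\measuredangle w$, the tolerance is $(|\lambda_1|-|\lambda_2|)\sin\theta\cos\theta$. This contains the power iteration result [4, Theorem 4.2], whose tolerance is the same quantity divided by $\cos\theta+\sin\theta\ge1$.

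### 3.2. Subspace iteration

We can now prove the main theorem. Below, $\sigma_m(W_\le)=\min_{\|x\|=1}\|W_\le x\|$ and $\kappa_2(W_\le)=\|W_\le\|/\sigma_m(W_\le)$. The assumptions that $\lambda_m\neq0$ and that $W_\le$ is invertible only ensure that the terms of (3.2) are defined.

**Theorem 3.2** ([4, Theorem 4.4]). *Let $V'$ and $W$ be as in (2.3), with $\lambda_m\ne0$ and $W_\le$ invertible. If*

$$\frac{\|E\|}{|\lambda_m|}<\left(\frac{1}{\kappa_2(W_\le)}-\left|\frac{\lambda_{m+1}}{\lambda_m}\right|\right)\frac{\|W_\le\|\,\|W_>\|}{\|W\|}, \tag{3.2}$$

*then $V'$ has rank $m$ and $\Theta(V')<\Theta(V)$.*

*Proof.* Since $W_\le=V_\le\Phi$ is invertible, $V$ and $W$ have the same $m$-dimensional range. Put $\theta=\Theta(V)$ and $\sigma=\sigma_m(W_\le)$. For every unit vector $x$ we have $\measuredangle(Wx)\le\theta$, so $\|W_>x\|\le\sin\theta\,\|Wx\|$. Therefore $\|W_>\|\le\sin\theta\,\|W\|$. As $\|W_\le\|\ge\sigma$, hypothesis (3.2) gives

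$$\|E\|<\big(\alpha\sigma-\beta\|W_\le\|\big)\frac{\|W_>\|}{\|W\|}\le(\alpha-\beta)\,\sigma\sin\theta. \tag{3.3}$$

For every unit vector $x$, we have $\|Ex\|\le\|E\|$ and $\|W_\le x\|\ge\sigma$, so Lemma 3.1 applies to $w=Wx$ and $e=Ex$. It gives $V'x\ne0$ and $\measuredangle(V'x)<\theta$. Thus $V'$ has rank $m$, and choosing $x$ to attain $\Theta(V')$ completes the proof. $\square$

### 3.3. Removing the condition number

Hypothesis (3.2) entered the proof only through the outer inequality in (3.3). That inequality therefore suffices, and it also yields a rate.

**Corollary 3.3.** *Let $V'$ and $W$ be as in (2.3), with $W_\le$ invertible, and put $\theta=\Theta(V)$. If*

$$\|E\|<\big(|\lambda_m|-|\lambda_{m+1}|\big)\,\sigma_m(W_\le)\sin\theta, \tag{3.4}$$

*then $V'$ has rank $m$ and*

$$\tan\Theta(V')\le q\tan\theta,\qquad q=\left|\frac{\lambda_{m+1}}{\lambda_m}\right|+\frac{\|E\|}{|\lambda_m|\,\sigma_m(W_\le)\sin\theta}<1.$$

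*Proof.* Keep the notation $s,c,\sigma$ from above. Inequality (3.4) gives $\alpha>0$, $s>0$ and $\beta/\alpha\le q<1$, and the invertibility of $W_\le$ gives $c>0$. For a unit vector $x$, the vector $z=V'x$ has $z_\le\neq0$ by (3.1). Repeating (3.1) with the weight $qs$ on $\|z_\le\|$, and using $q\le 1$ in the error term, we obtain

$$qs\|z_\le\|-c\|z_>\|\ge(q\alpha-\beta)s\sigma-\|E\|=0.$$

Hence $\tan\measuredangle z\le q\tan\theta$ for every such $x$. $\square$

The tolerance in (3.2) is positive only if $\kappa_2(W_\le)\,\beta<\alpha$. The tolerance in (3.4) is positive whenever $\alpha>\beta$ and $\theta>0$. If $W$ has orthonormal columns, then $\sigma_m(W_\le)=\cos\theta$ and (3.4) becomes

$$\|E\|<\big(|\lambda_m|-|\lambda_{m+1}|\big)\sin\theta\cos\theta,$$

which has the same form as the bound for power iteration.

## 4. Examples

Nothing in this section is needed for the proofs above.

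### 4.1. Sharpness of the tolerance

Take any $A$ and $m$ as in Section 2 with $\alpha>\beta$, and any $\theta\in(0,\pi/2)$. Put $s=\sin\theta$ and $c=\cos\theta$, and write $\lambda_j=|\lambda_j|\omega_j$ with $|\omega_j|=1$. Let $\Phi=I$ and

$$V=[\psi_1,\dots,\psi_{m-1},\;c\psi_m+s\psi_{m+1}].$$

Then $\Theta(V)=\theta$ and $\sigma_m(W_\le)=c$. Let $E$ vanish except for its last column,

$$(\alpha-\beta)\,sc\,\big(-s\,\omega_m\psi_m+c\,\omega_{m+1}\psi_{m+1}\big),$$

so that $\|E\|$ equals the right-hand side of (3.4). The columns of $V'$ are $\lambda_1\psi_1,\dots,\lambda_{m-1}\psi_{m-1}$ and

$$(\alpha c^2+\beta s^2)\big(c\,\omega_m\psi_m+s\,\omega_{m+1}\psi_{m+1}\big).$$

Hence $\Theta(V')=\theta$, and the strict inequality in (3.4) cannot be relaxed to a weak one.

For $m\ge2$, hypothesis (3.2) reads $\|E\|<(\alpha c-\beta)s$ for this basis $V$. It admits no error at all once $c\le\beta/\alpha$, whereas (3.4) admits every error of norm less than $(\alpha-\beta)sc$.

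### 4.2. Comparison with the matrix argument

The proof in [4] reduces Theorem 3.2 to the sufficient condition

$$\|W_\le\|\,\|E_>\|+\|W_>\|\,\|E_\le\|<\big(\alpha\,\sigma_m(W_\le)-\beta\|W_\le\|\big)\|W_>\|. \tag{4.1}$$

It then bounds the left-hand side by $\|W\|\,\|E\|$, using $\|M_\le\|^2+\|M_>\|^2=\|M\|^2$ for $M=W$ and $M=E$. This identity holds for vectors, but it can fail for spectral norms when $m\ge2$.

In fact, (3.2) does not imply (4.1). Take $A=\operatorname{diag}(4,3,1,0)$, $m=2$, $\Phi=I$ and

$$V=\tfrac1{\sqrt2}\,[\psi_1+\psi_3,\;\psi_2+\psi_4],\qquad E=\varepsilon\,[\psi_1,\;\psi_3],\qquad\varepsilon>0.$$

Here $W_\le=W_>=I/\sqrt2$, $\|W\|=1$ and $\|E\|=\|E_\le\|=\|E_>\|=\varepsilon$. So (3.2) says $\varepsilon<1$, while (4.1) says $\varepsilon<1/\sqrt2$.

The left-hand side of (4.1) is always at most $2\|W\|\,\|E\|$, so the matrix argument does give the theorem with half the tolerance. Lemma 3.1 uses the Pythagorean identity only for vectors, and so proves the theorem with its stated constant.

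## 5. Conclusions

For a matrix with an orthonormal eigenbasis, the truncation error bound of [4] follows from the planar inequality (3.1), applied to each vector of the current subspace. The same inequality gives the tolerance (3.4), which is never smaller than the original one and is attained by an explicit example. As in [4], these results concern a single iteration. Whether truncation to a prescribed tensor rank meets the tolerance is a separate question, which we have not addressed.

## References

[1] P. Aguié, M. Even, and L. Massoulié, *Improved analysis of the accelerated noisy power method with applications to decentralized PCA*, arXiv:2602.03682, 2026.

[2] M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu, *An improved gap-dependency analysis of the noisy power method*, Conference on Learning Theory, 2016; arXiv:1602.07046.

[3] J. Bochi and N. Gourmelon, *Some characterizations of domination*, Math. Z., 263 (2009), pp. 221–231.

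[4] A. Dektor, P. DelMastro, E. Ye, R. Van Beeumen, and C. Yang, *Inexact subspace projection methods for low-rank tensor eigenvalue problems*, arXiv:2502.19578, 2025.

[5] M. Hardt and E. Price, *The noisy power method: A meta algorithm with applications*, Advances in Neural Information Processing Systems 27, 2014. Lemma numbering follows arXiv:1311.2495.

[6] A. Horning and Y. Nakatsukasa, *Twice is enough for dangerous eigenvalues*, arXiv:2010.09710, 2020.

[7] Y. Saad, *Analysis of subspace iteration for eigenvalue problems with evolving matrices*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 103–122.
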